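# A Short Convergence Proof for Online Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the almost sure convergence of the projected two-timescale primal-dual algorithm for Bellman residual minimization with nonlinear function approximation. The existing analysis passes through two projected differential equations. We replace it by a direct argument built on one potential, a Moreau envelope with the dual tracking error placed inside the minimum. The only probabilistic limit theorem used is the convergence of $L^2$-bounded martingales, and the learning rates are as general as in the original statement. That statement is false as printed. It needs a sign correction and two hypotheses that its authors use in their proofs. We prove the corrected theorem and show by examples that none of the three corrections can be omitted.

## 1 Introduction

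Minimizing the squared Bellman residual by stochastic gradients requires two independent transitions from each state-action pair. A dual variable that estimates the residual removes this requirement and turns the problem into a nonconvex saddle point problem. Anonymous (n.d.), called the *source paper* below, solves it by projected stochastic descent and ascent, with the dual variable on the faster timescale. Its main result, Theorem 4.3, asserts that the iterates approach the stationary set almost surely.

The proof given there applies the Kushner–Clark lemma once on each timescale. Most of the work is inside that lemma, which rests on interpolated paths, a compactness argument in path space, and a differential equation with reflection at the boundary. One must also exclude recurrent behavior away from equilibria. This needs a further hypothesis, which the version quoted in the source paper omits.

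We give a proof that uses none of this machinery. Fix a primal point $y$ and its best dual response $\omega(y)$. Neither projection increases the distance to this pair, so the two squared distances obey elementary one-step inequalities. We add a weighted sum of these distances to the objective at $y$ and minimize over $y$. With suitable weights, the result decreases in expectation up to a summable error.

The paper makes two contributions. The first is this proof, which is contained in §B.1. It allows arbitrary stationary sets, boundary limit points, and learning rates whose ratio tends to zero arbitrarily slowly and without monotonicity. The second is to correct the statement, in three places.

1. The boundary part of the stationary set has the wrong sign.
2. The dual ball must contain the best responses. The source paper imposes this within its proof, after its (B.9).
3. The mean gradient needs regularity, because the maximum over actions is not smooth. We assume it is Lipschitz. The source paper treats this as automatic, using continuity in its §B.1 and Lipschitz continuity in its §B.2. It is automatic for policy evaluation and soft Q-learning. For Q-learning it is not, and we show that the theorem can fail even when the mean gradient is continuous.

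The counterexamples play no part in the convergence proof.

**Related Work.** The ODE method is developed in Kushner & Clark (1978) and, for two timescales, in Borkar (1997). For gradient systems it is usually completed by assuming that the stationary values have empty interior (Benaïm, 1999; Davis et al., 2020). Singh et al. (2026) give a quantitative version for polyhedral constraints through the Skorokhod map. Direct Lyapunov and martingale analyses of two-timescale schemes include Doan (2020), who assumes strong monotonicity, and Vidyasagar (2026). Our weights are a smoothed form of the ratio of learning rates that multiplies the tracking error in analyses such as Doan's.

The device of freezing a proximal point for one step is due to Davis & Drusvyatskiy (2019). Li & Milzarek (2022) use it to prove almost sure convergence on a single timescale. The closest two-timescale work is Hong et al. (2023). They couple the ordinary Moreau envelope with separate inequalities for the tracking error, the objective and the primal increments. In the nonconvex case they obtain a bound in expectation at a random iterate, with learning rates tuned to the horizon. What we add is the tracking error inside the minimum, together with weights defined by a backward recursion.

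Our passage from summability to convergence is a form of a standard argument; see Bertsekas & Tsitsiklis (2000) and Bottou et al. (2018). Our main counterexample starts from Hajłasz's (2003) construction of functions that vary along a curve of critical points. Ríos-Zertuche (2020) used such curves to obtain nonconvergent subgradient sequences. Moving a point by switching potential wells on and off is the idea of a ratchet (Reimann, 2002).

**Notation.** Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $x_+=\max(x,0)$. We write $\mathbb E_t$ for expectation given the samples drawn before step $t$. The letter $C$ denotes a finite deterministic constant that is independent of $t$ and may change between occurrences.

## 2 Value Functions in RL

Consider a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with discount factor $\gamma\in(0,1)$. Its optimal action-value function is the fixed point of

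$$(\mathcal T^*Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\Big[\max_{a'}Q(s',a')\Big].$$

We approximate it within a family $\{Q_\theta:\theta\in\mathbb R^d\}$. Given a transition $(s,a,s')$, let $a'$ maximize $Q_\theta(s',\cdot)$, with ties broken by a fixed order. Put

$$\delta(\theta)=Q_\theta(s,a)-r(s,a)-\gamma Q_\theta(s',a'),\qquad A(\theta)=\nabla_\theta Q_\theta(s,a)-\gamma\nabla_\theta Q_\theta(s',a').$$

The conditional mean of $\delta(\theta)$ given $(s,a)$ is the Bellman residual $(Q_\theta-\mathcal T^*Q_\theta)(s,a)$.

## 3 The Saddle Point Formulation

We keep the sampling model of the source paper.

**Assumption 3.1.** There are finitely many actions and the rewards are bounded. The transitions $(s_t,a_t,s_t')$ are i.i.d. The pair $(s_t,a_t)$ is drawn from a stationary distribution $\rho$ of a behavioral policy, and $s_t'\sim P(\cdot|s_t,a_t)$.

The dual function is $\omega^\top\phi(s,a)$, with features $\phi(s,a)\in\mathbb R^p$. Define

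$$\Sigma=\mathbb E[\phi\phi^\top],\qquad b(\theta)=\mathbb E[\phi\,\delta(\theta)],\qquad D(\theta)=\mathbb E[\phi\,A(\theta)^\top].$$

The saddle function is $L(\theta,\omega)=\omega^\top b(\theta)-\frac12\omega^\top\Sigma\omega$. When $\Sigma$ is invertible, the best dual response and the resulting primal objective are

$$\omega(\theta)=\Sigma^{-1}b(\theta),\qquad F(\theta)=L(\theta,\omega(\theta))=\tfrac12\,b(\theta)^\top\Sigma^{-1}b(\theta)\ge0 .$$

Let $\Theta$ and $\Omega$ be the closed balls about the origin of radii $R_\theta$ and $R_\omega$. Algorithm 1 of the source paper is

$$\omega_{t+1}=\Pi_\Omega\big[\omega_t+\beta_t(\delta_t-\phi_t^\top\omega_t)\phi_t\big],\qquad \theta_{t+1}=\Pi_\Theta\big[\theta_t-\alpha_t(\phi_t^\top\omega_t)A_t\big],\tag{3.1}$$

where $\phi_t,\delta_t,A_t$ are evaluated at $\theta_t$ and the $t$-th transition. The two sampled directions have conditional means $b(\theta_t)-\Sigma\omega_t$ and $g(\theta_t,\omega_t)$, where $g(\theta,\omega)=D(\theta)^\top\omega$.

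Whenever $D$ is continuous, it is the Jacobian of $b$. Indeed, under Assumption 4.1 below, $\max_aQ_\theta(s',a)$ is Lipschitz along any segment. Wherever it has a derivative along the segment, this equals the derivative of each maximizing $Q_\theta(s',a)$, because their difference has a minimum there. Fubini's theorem then gives

$$b(\theta+x)-b(\theta)=\int_0^1D(\theta+\tau x)\,x\,d\tau .$$

So for continuous $D$ we have $g=\nabla_\theta L$ and $\nabla F(\theta)=g(\theta,\omega(\theta))$.

## 4 Theoretical Results

The next two assumptions are those of the source paper.

**Assumption 4.1.** Uniformly in $(s,a)$, the function $\theta\mapsto Q_\theta(s,a)$ is bounded and has a bounded Lipschitz gradient.

**Assumption 4.2.** The features are bounded, and $\Sigma\succeq\sigma I$ for some $\sigma>0$.

The third makes explicit the regularity discussed in §1. Sufficient conditions are given in §A.

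**Assumption 4.3.** The map $D$ is Lipschitz on $\Theta$.

The stationary set of $F$ on $\Theta$ is

$$\mathcal K=\{\theta\in\Theta:\nabla F(\theta)=0\}\cup\{\theta\in\partial\Theta:-\nabla F(\theta)=\lambda\theta\text{ for some }\lambda\ge0\}.\tag{4.1}$$

**Theorem 4.4** (Theorem 4.3 of the source paper, corrected)**.** Let Assumptions 3.1 and 4.1–4.3 hold, and let $\omega(\Theta)\subseteq\Omega$. Suppose the positive deterministic learning rates satisfy

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\alpha_t/\beta_t\to0.\tag{4.2}$$

Then the iterates (3.1) converge almost surely to the set $\{(\theta,\omega(\theta)):\theta\in\mathcal K\}$.

The source paper has $+\nabla F$ in the boundary part of (4.1), and its statement places no condition on $\Omega$. One example shows that both must change. Take one state, one action, $\gamma=1/2$, $r=2$, $\phi=1$, and $Q_\theta=2\theta$ on $\Theta=[-1,1]$, cut off smoothly outside. Then $\omega(\theta)=F'(\theta)=\theta-2$. For $R_\omega\ge3$ the theorem gives $\theta_t\to1$, whereas the printed set is $\{-1\}$. For $R_\omega<1$, the dual iterates stay away from every $\omega(\theta)$.

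If $D$ is only continuous, the same method works under the extra hypothesis customary in the ODE approach.

**Proposition 4.5.** Theorem 4.4 remains true if Assumption 4.3 is replaced by the conditions that $D$ is continuous and $F(\mathcal K)$ has empty interior.

Continuity alone is not enough.

**Proposition 4.6.** There is an instance satisfying Assumptions 3.1, 4.1 and 4.2, condition (4.2) and $\omega(\Theta)\subseteq\Omega$, in which $D$ is continuous and, with probability at least $1/2$, $\theta_t$ does not converge to $\mathcal K$. This holds for either sign in (4.1).

In this instance $F$ is continuously differentiable, so reading (4.1) with generalized gradients would not rescue the printed statement.

## 5 Conclusion

Almost sure convergence of online Bellman residual minimization follows from a scalar recursion for the dual error and one descent inequality. The projections enter only through their nonexpansiveness, so the boundary requires no separate analysis. The result covers policy evaluation and soft Q-learning with no added smoothness. For Q-learning, some hypothesis beyond the printed ones is unavoidable.

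## References

Anonymous. Online Bellman residue minimization via saddle point optimization. Manuscript under double-blind review, n.d.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68, 1999.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29:291–294, 1997.

L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60:223–311, 2018.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29:207–239, 2019.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20:119–154, 2020.

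T. T. Doan. Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868, 2020.

P. Hajłasz. Whitney's example by way of Assouad's embedding. *Proc. Amer. Math. Soc.*, 131:3463–3467, 2003.

M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic. *SIAM J. Optim.*, 33:147–180, 2023.

H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. *NeurIPS*, 2022.

P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

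R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

M. Vidyasagar. Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481, 2026.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36:63–89, 1934.

## A Policy Evaluation, Soft Q-Learning and Action Gaps

The proof in §B.1 uses the sampled directions only through their boundedness and their conditional means. It therefore also applies to Algorithms 2 and 3 of the source paper, where Assumption 4.3 holds automatically.

In policy evaluation, $a'$ is drawn from a fixed policy. Hence $D$ is the Jacobian of $b$, and it is Lipschitz by Assumption 4.1. In soft Q-learning, the maximum in $\delta$ becomes $\tau\log\sum_a\exp(Q_\theta(s',a)/\tau)$, and the action $a'$ in $A$ is drawn from the corresponding softmax distribution. Again $D$ is the Jacobian of $b$. It is Lipschitz because the softmax probabilities and $\nabla_\theta Q_\theta$ are bounded and Lipschitz in $\theta$.

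For Q-learning, let $\Delta_\theta(s')$ be the gap between the two largest values of $Q_\theta(s',\cdot)$. The greedy actions at $\theta$ and $\theta'$ can differ only if $\Delta_\theta(s')\le C\|\theta-\theta'\|$. So Assumption 4.3 follows from the familiar margin condition that $\mathbb P(\Delta_\theta(s')\le\varepsilon)\le C\varepsilon$ for all $\theta\in\Theta$ and $\varepsilon>0$.

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.4

Let $\ell$ be a common Lipschitz constant for $b$ and $\omega(\cdot)$ on $\Theta$ and for $g$ on $\Theta\times\Omega$, and put $c=\ell^2/\sigma^2$. Discarding finitely many steps, assume that the iterates lie in $\Theta\times\Omega$ and that $\alpha_t\le\beta_t\le1/\sigma$. The sampled directions are bounded, so

$$\|\theta_{t+1}-\theta_t\|\le C\alpha_t,\qquad\|\omega_{t+1}-\omega_t\|\le C\beta_t.$$

Let $y\in\Theta$ be any point determined before step $t$, and write

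$$u=\|\theta_t-y\|,\qquad v=\|\omega_t-\omega(y)\|.$$

The projections do not increase distances to $y\in\Theta$ and $\omega(y)\in\Omega$. Expanding the squares gives

$$\mathbb E_t\|\theta_{t+1}-y\|^2\le u^2-2\alpha_t\langle g(\theta_t,\omega_t),\theta_t-y\rangle+C\alpha_t^2,\tag{B.1}$$

$$\mathbb E_t\|\omega_{t+1}-\omega(y)\|^2\le v^2-\sigma\beta_t(v^2-cu^2)+C\beta_t^2.\tag{B.2}$$

For (B.2) we used $b(\theta_t)-\Sigma\omega_t=b(\theta_t)-b(y)-\Sigma(\omega_t-\omega(y))$ and $2\ell uv-2\sigma v^2\le-\sigma(v^2-cu^2)$.

**Step 1. Faster timescale.** Let $e_t=\|\omega_t-\omega(\theta_t)\|^2$. Take $y=\theta_t$ in (B.2). Replacing $\omega(\theta_t)$ by $\omega(\theta_{t+1})$ on the left costs at most $C\alpha_t$, so

$$\mathbb E_te_{t+1}\le(1-\sigma\beta_t)e_t+C(\alpha_t+\beta_t^2).$$

Since $|e_{t+1}-e_t|\le C\beta_t$, the martingale differences $m_t=e_{t+1}-\mathbb E_te_{t+1}$ are bounded by $C\beta_t$. Their partial sums are bounded in $L^2$ and hence converge almost surely. Thus $\tilde e_t=e_t+\sum_{j\ge t}m_j$ differs from $e_t$ by $o(1)$ and satisfies

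$$\tilde e_{t+1}\le(1-\sigma\beta_t)\tilde e_t+o(\beta_t).$$

For each $\varepsilon>0$ we eventually have $\tilde e_{t+1}-\varepsilon\le(1-\sigma\beta_t)(\tilde e_t-\varepsilon)$. As $\sum\beta_t=\infty$, this gives $\limsup\tilde e_t\le\varepsilon$. Hence $\omega_t-\omega(\theta_t)\to0$ almost surely.

**Step 2. Slower timescale.** We measure stationarity by the Frank–Wolfe gap

$$G(\theta)=\max_{x\in\Theta}\langle\nabla F(\theta),\theta-x\rangle=\langle\nabla F(\theta),\theta\rangle+R_\theta\|\nabla F(\theta)\|.$$

It is nonnegative and Lipschitz. By the equality case of the Cauchy–Schwarz inequality, it vanishes exactly on $\mathcal K$. By compactness and Step 1, it remains to show that $G_t=G(\theta_t)$ tends to zero.

Define deterministic weights

$$w_t=\sum_{j\ge t}\alpha_j\prod_{i=t}^{j-1}(1-\sigma\beta_i),\qquad\text{so that}\qquad(1-\sigma\beta_t)w_{t+1}=w_t-\alpha_t.\tag{B.3}$$

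With $\sigma\beta_j$ in place of $\alpha_j$, the sum telescopes to at most $1$. Hence $w_t\le\sigma^{-1}\sup_{j\ge t}\alpha_j/\beta_j\to0$. Put $\eta=(1+c+\ell+4\ell^2)^{-1}$. From some time on $w_t\le\eta/2$, and then $\frac12\le1-cw_t\le1$. For such $t$, the potential is

$$V_t=\min_{y\in\Theta}\Big\{\eta F(y)+(1-cw_t)\|\theta_t-y\|^2+w_t\|\omega_t-\omega(y)\|^2\Big\}.\tag{B.4}$$

It is nonnegative and bounded. From now on $y$ is a minimizer, chosen measurably (say, the lexicographically first).

First-order optimality at $y$, together with $2w_t\le\eta$, gives

$$\langle\nabla F(y),x-y\rangle\ge\frac{2(1-cw_t)}{\eta}\langle\theta_t-y,x-y\rangle-\ell v\|x-y\|\qquad\text{for all }x\in\Theta.\tag{B.5}$$

In particular $G(y)\le C(u+v)$, and so $G_t\le C(u+v)$. Next take $x=\theta_t$ in (B.5). Since $\|g(\theta_t,\omega_t)-\nabla F(y)\|\le\ell(u+v)$ and $2\ell uv\le4\ell^2u^2+v^2/4$, we get

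$$\langle g(\theta_t,\omega_t),\theta_t-y\rangle\ge(\eta^{-1}-\ell)u^2-2\ell uv\ge(1+c)u^2-\tfrac14v^2.\tag{B.6}$$

Now use the same $y$ as a candidate in $V_{t+1}$. By (B.1), (B.2), (B.6) and $\frac12\le1-cw_{t+1}\le1$,

$$\begin{aligned}\mathbb E_tV_{t+1}&\le\eta F(y)+u^2+(1-\sigma\beta_t)w_{t+1}(v^2-cu^2)-\alpha_t(1+c)u^2+\tfrac12\alpha_tv^2+C\beta_t^2\\&=V_t-\alpha_t\big(u^2+\tfrac12v^2\big)+C\beta_t^2,\end{aligned}$$

where the equality follows from (B.3). Take expectations, sum over $t$, and use $G_t\le C(u+v)$. This shows that $\mathbb E\sum\alpha_tG_t^2<\infty$, so $\sum\alpha_tG_t^2<\infty$ almost surely.

Finally, $|G_{t+1}-G_t|\le C\alpha_t$, and therefore

$$|G_{t+1}^3-G_t^3|\le C\alpha_t(G_t^2+\alpha_t^2).$$

The right side is summable, so $G_t$ converges. Its limit is zero because $\sum\alpha_t=\infty$ and $\sum\alpha_tG_t^2<\infty$. ∎

### B.2 Proof of Proposition 4.5

Step 1 used only that $b$ and $\omega(\cdot)$ are Lipschitz, which follows from Assumptions 4.1 and 4.2. So it still applies. For rational $\eta>0$, let

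$$V_t=\min_{y\in\Theta}\{F(y)+\|\theta_t-y\|^2/(2\eta)\},$$

with minimizer $y_t$, and put $d_t=(\theta_t-y_t)/\eta$. Comparison with $y=\theta_t$ gives $\|d_t\|\le C$ and $|V_t-F(\theta_t)|\le C\eta$, with $C$ independent of $\eta$. Optimality of $y_t$ and nonexpansiveness give

$$\langle\nabla F(y_t),d_t\rangle\ge\|d_t\|^2\ge\frac{G(y_t)^2}{4R_\theta^2},\qquad V_{t+1}\le V_t-\alpha_t\langle(\phi_t^\top\omega_t)A_t,d_t\rangle+\frac{C\alpha_t^2}{\eta}.$$

Fix $\varepsilon>0$ and set $c_\varepsilon=\varepsilon^2/(8R_\theta^2)$. By uniform continuity and Step 1, for small $\eta$ and large $t$, the inequality $G_t\ge\varepsilon$ implies $\langle g(\theta_t,\omega_t),d_t\rangle\ge c_\varepsilon$. The martingale part of the bound on $V_{t+1}$ has an almost surely convergent sum. Since $\eta$ is arbitrarily small, summing yields

$$F(\theta_n)\le F(\theta_m)-c_\varepsilon\sum_{t=m}^{n-1}\alpha_t+o(1)\qquad(m\to\infty),\tag{B.7}$$

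uniformly over intervals $[m,n)$ on which $G_t\ge\varepsilon$.

Suppose $F(\theta_t)$ does not converge. Then it crosses upward infinitely often, in vanishing steps, some nondegenerate closed interval disjoint from the compact nowhere dense set $F(\mathcal K)$. On the preimage of this interval $G$ is bounded away from zero, which contradicts (B.7). So $F(\theta_t)$ converges.

If $G_m\ge2\varepsilon$, then uniform continuity keeps $G_t\ge\varepsilon$ until $\sum_{j=m}^t\alpha_j$ exceeds a fixed positive amount. By (B.7) and the convergence of $F(\theta_t)$, this happens for only finitely many $m$. Hence $G_t\to0$. ∎

## C Proof of Proposition 4.6

The parameter is $\theta=(z,x,y)$, with $z$ and $y$ scalar. The learning rates control the size of $z$, which switches on small wells that carry $x$ around a closed curve. This motion repeatedly pushes $y$ out of equilibrium. Constants implicit in $O(\cdot)$ and $\asymp$ do not depend on the index $n$ below.

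**Step 1. The objective.** We use two classical theorems.

- (Assouad, 1983, applied to the circle.) There are $d$, $c_0>0$ and a curve $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^{d-2}$ with $c_0|\tau-\tau'|^{1/19}\le\|\Gamma(\tau)-\Gamma(\tau')\|\le|\tau-\tau'|^{1/19}$, where $|\tau-\tau'|$ is distance on the circle.
- (Whitney, 1934.) If $|f(x)-f(x')|=o(\|x-x'\|^k)$ uniformly on a compact set, then $f$ has a $C^k$ extension whose derivatives of orders $1,\dots,k$ vanish on that set.

Following Hajłasz (2003), we combine them to obtain $f\in C^{18}$ with

$$f(\Gamma(\tau))=-\cos2\pi\tau,\qquad\|\nabla f(x)\|=O(\operatorname{dist}(x,\Gamma)^{17})\text{ near }\Gamma.$$

Fix a power of ten $M\ge10$ with $c_0M^{1/19}\ge10$, and let $n_0$ be large. For $n\ge n_0$ put $h_n=10^{-nM/10}$ and $N_n=h_n^{-19}$, which is a multiple of $M$. *Lap* $n$ consists of the *targets* $\Gamma(j/N_n)$ for $j=1,\dots,N_n$. Its $j$-th target has *level* $i=nM+((j-1)\bmod M)$.

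List the laps in order. Each target of lap $n$ is within $h_n$ of its predecessor, and distinct targets of equal level are at least $10h_n$ apart. Put $\lambda_i=10^{-i}$, so that $\lambda_i\asymp h_n^{10}$ for the levels of lap $n$.

Choose a smooth $\psi\ge0$, supported in the ball of radius $4$ and equal to $\|\cdot\|^2/2$ on the ball of radius $3$. Choose a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0.9]$ and to $1$ on $[1,\infty)$. Define

$$W_i(x)=1+h_n^2\sum_{q\text{ of level }i}\psi\Big(\frac{x-q}{h_n}\Big),\qquad\chi_i(z)=\chi\Big(\frac{|z|}{\lambda_i}\Big)-\chi\Big(\frac{|z|}{\lambda_{i-1}}\Big),$$

$$H=\sum_{i\ge n_0M}\lambda_i^{3/2}\chi_i(z)W_i(x),\qquad U=\frac{z^4}4+\frac{y^4}4-\frac{y^2}2-yf(x),\qquad B=U+H.$$

The $W_i$ take values in $[1,2]$ and are uniformly bounded in $C^2$. Let $\Theta$ be a ball whose interior contains the set $\{|z|\le1,\ \operatorname{dist}(x,\Gamma)\le1,\ |y|\le3\}$, and let $\Omega=[-2,2]$.

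**Step 2. The MDP.** Put $k_i=\lambda_i^{3/2}\chi_i''$. Then

$$\lambda_i^{3/2}\chi_i(z)=\int(z-\xi)_+k_i(\xi)\,d\xi,\qquad m:=\sum_{i\ge n_0M}\int|k_i|=O(\lambda_{n_0M}^{1/2}).$$

A state is a triple $s=(i,\xi,\zeta)$ with $k_i(\xi)\ne0$ and $\zeta=\pm1$. Draw $(i,\xi)$ with density $|k_i(\xi)|/m$, and let $\zeta$ be an independent fair sign. Every state is absorbing, so this distribution is stationary. The actions are $0$ and $1$, and the behavioral policy plays $0$. Set $\gamma=1/2$, $\phi=-\operatorname{sign}k_i(\xi)$, $r=-\phi$, and

$$Q_\theta(s,0)=2\kappa\phi\,(U+\zeta z),\qquad Q_\theta(s,1)=Q_\theta(s,0)+2\kappa m(z-\xi)W_i(x),$$

cut off smoothly outside $\Theta$. Assumptions 3.1, 4.1 and 4.2 hold, with $\Sigma=1$. At each $\theta\in\Theta$ a tie has probability zero, so $D$ is continuous by dominated convergence.

Direct substitution gives $\phi\,\delta=1+\kappa B_s$, where

$$B_s=U+\zeta z-\phi\,m(z-\xi)_+W_i(x),\qquad\mathbb EB_s=B.$$

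Choose $\kappa>0$ so that $|\kappa B_s|\le0.1$ on $\Theta$. Then $\omega(\Theta)\subseteq[0.9,1.1]$. If $\omega_0=1$ and all $\beta_t\le1$, then also $\omega_t\in[0.9,1.1]$ for all $t$. The primal update becomes

$$\theta_{t+1}=\Pi_\Theta[\theta_t-\kappa\alpha_t\omega_t\nabla B_{s_t}(\theta_t)].\tag{C.1}$$

**Step 3. Reaching one target.** Let $q$ be a target of level $i$ in lap $n$. Start the flow $\dot\theta=-\nabla B$ from a point with

$$7\lambda_i\le|z|\le50\lambda_i,\qquad\|x-q\|\le2h_n,\qquad|y|\le2.\tag{C.2}$$

As part of (C.2), require $|z|\le9\lambda_i$ unless the preceding target $q'$ has level $i-1$. We claim that at every time $T$ with $0.9\le32\lambda_i^2T\le1.1$,

$$3\lambda_i<|z|<5\lambda_i,\qquad\|x-q\|<h_{n+1}/2,\qquad|y|<1.9.\tag{C.3}$$

For $|z|$ between $\lambda_i$ and its initial value, $H$ is a convex combination of $\lambda_i^{3/2}W_i$ and $\lambda_{i-1}^{3/2}W_{i-1}$. It is nondecreasing in $|z|$, and it equals $\lambda_i^{3/2}W_i$ when $|z|\le9\lambda_i$. Hence $\frac{d}{dT}z^{-2}\ge2$, with equality when $\lambda_i\le|z|\le9\lambda_i$. At time $T$ we therefore have

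$$\frac1{25}<\frac{0.9}{16}\le\frac{\lambda_i^2}{z^2}\le\frac1{49}+\frac{1.1}{16}<\frac19,$$

which is the first part of (C.3).

While $\|x-q\|\le2h_n$ we have $|f(x)|\le2$. The equation $\dot y=y-y^3+f(x)$ then preserves $|y|\le2$ and gives $|y|\le1.8$ after unit time.

On the ball $\|x-q\|\le2h_n$, the gradients of the active functions $W_i$ and $W_{i-1}$ are $x-q$ and $x-q'$. On its boundary, each has inner product at least $2h_n^2$ with $x-q$. There

$$\langle\nabla_xH,x-q\rangle\ge2\lambda_i^{3/2}h_n^2\asymp h_n^{17},\qquad\langle y\nabla f,x-q\rangle=O(h_n^{18}),$$

so $x$ stays in the ball. Once $|z|\le7\lambda_i$, we have $\dot x=-\lambda_i^{3/2}(x-q)+O(h_n^{17})$. The contraction rate is $\asymp h_n^{15}$, and the descent of $|z|$ from $7\lambda_i$ to $5\lambda_i$ takes time $\asymp h_n^{-20}$. Thus $\|x-q\|=O(h_n^2)$ at time $T$. Since $h_{n+1}/h_n$ is constant and $n_0$ is large, (C.3) follows.

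**Step 4. The learning rates.** Start at $(8\lambda_{n_0M},\Gamma(0),0)$, which satisfies (C.2) for the first target. For the $k$-th target overall, of level $i$, take $N$ steps with $\kappa\alpha_t=1/(32\lambda_i^2N)$. Then (C.1) is an Euler scheme for the flow, with total time in the range of Step 3. Its martingale noise has total variance $O(1/N)$ for fixed $k$.

The flow lines from (C.2) stay in a compact subset of $\operatorname{int}\Theta\cap\{z\ne0\}$, near which $\nabla B$ is Lipschitz. Their endpoints form a compact subset of the open set (C.3). By Doob's and Gronwall's inequalities, we can therefore choose $N$ so large that, with conditional probability at least $1-2^{-k-1}$, the iterates end in (C.3) and satisfy

$$|z|\le1,\qquad\|x-q\|\le3h_n,\qquad|y|\le3$$

throughout. This choice is uniform over starting points in (C.2) and over predictable sequences $\omega_t\in[0.9,1.1]$. Enlarge $N$ so that these steps contribute at most $2^{-k}$ to $\sum\alpha_t^2$.

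If the next target has level $i+1$, then (C.3) implies (C.2) for it. Otherwise it has level $i'=i-M+1$, and we insert one step with $\kappa\alpha_t=8\lambda_{i'}$. For large $n_0$, at this step $|\partial_zB_s-\zeta|\le0.01$ and $|z|\le0.1\lambda_{i'}$. So the new $|z|$ lies in $[7\lambda_{i'},9\lambda_{i'}]$ for either sign $\zeta$. The other coordinates move by $O(h_n^{10})$, and (C.2) holds again.

The inserted steps of lap $n$ contribute $O(N_nh_n^{20})=O(h_n)$ to $\sum\alpha_t^2$. Hence $\sum\alpha_t^2<\infty$, while $\sum\alpha_t=\infty$. Put

$$S_t=\sum_{j\ge t}\alpha_j^2,\qquad\beta_t=\min(1,\alpha_tS_t^{-1/4}).$$

Since $\alpha_t^2/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t+1}})$, condition (4.2) holds.

**Step 5. Nonconvergence.** With probability at least $1/2$, every target is reached as described. On this event the iterates stay in a compact subset of the interior of $\Theta$. Since $\nabla F=\kappa\,\omega(\theta)\nabla B$ and $\omega(\theta)\ge0.9$, convergence to $\mathcal K$ with either sign would force

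$$y_t^3-y_t-f(x_t)\to0.$$

During the first half of each lap, $f(x_t)$ is within $o(1)$ of a nondecreasing sequence running from $-1$ to $1$. In late laps, $y_t$ must therefore travel from below $-1$ to above $1$. Its steps tend to zero, so it passes within $o(1)$ of $-1/2$ and later within $o(1)$ of $1/2$. Between these two times $y_t^3-y_t$ falls from $3/8+o(1)$ to $-3/8+o(1)$, while $f(x_t)$ falls by at most $o(1)$. This is a contradiction. ∎
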